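# Convergence of Loopy Belief Propagation on All Partial Graphs Requires Walk-Summability up to a Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopy Belief Propagation (LBP) converges on a walk-summable graphical model, and it continues to converge when any set of edges is deleted. Many models far from walk-summable also converge, because attractive and repulsive interactions cancel. We ask whether such cancellation can survive every deletion of edges, and we show that it cannot. If LBP converges on all partial graphs of a zero-field binary model, then the spectral radius that defines walk-summability is at most an absolute constant. There is no assumption on the size, degrees, signs or strengths. The constant cannot be smaller than 2. Our general proof gives a very large value, and we obtain small values for weak interactions and for models that also tolerate weakening of edges. The proof uses a convergence condition on self-avoiding walk trees that is equivalent to walk-summability up to scale. We also show that the edges of any pairwise model can be split into $k$ partial graphs, each with at most $1/k$ of the original spectral radius. Finally, we give convergent models that lose convergence when edges are deleted.

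## 1. Introduction

Computing the marginals of a distribution in many variables is intractable in general. The sum-product algorithm computes them exactly when the graphical model is a tree. Its iteration on graphs with cycles, loopy belief propagation (LBP), is a standard approximation (Kschischang et al., 2001), but the iteration may fail to settle.

The classical guarantees limit the strength of the interactions. Tatikonda and Jordan (2002) deduced convergence from uniqueness of the Gibbs measure on the computation tree. Ihler et al. (2005) bounded message errors in the dynamic-range measure. Mooij and Kappen (2007) proved convergence when a nonnegative matrix of edge strengths has spectral radius below one. Shi, Schonfeld and Tuninetti (2010) called this condition *walk-summability*, after the Gaussian notion of Malioutov et al. (2006).

Converses are known in particular settings. Mooij and Kappen (2005) showed that their condition is sharp for ferromagnetic models. Watanabe (2011) determined the signed graphs whose fixed point is unique at all strengths. Ruozzi and Tatikonda (2013) showed that a Gaussian model is walk-summable exactly when all its two-fold covers are positive definite. Watanabe (2026) showed that, under nondegeneracy assumptions, this is also equivalent to having exactly one positive fixed point.

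Shi et al. (2010) considered the effect of sparsity. They ordered models by a partial-graph relation and stated that convergence passes from a graph to its partial graphs. Their argument shows that their *sufficient condition* passes to partial graphs. We will see that convergence itself does not. This raises a question that we have not found in the literature: **which models remain convergent however their edges are deleted?**

In this paper we answer the question for binary and Potts models, up to a constant factor in the strengths. Section 2 relates message errors to walk sums, and Section 3 gives a convergence condition on self-avoiding walk (SAW) trees. Section 4 contains the main theorem. In Section 5 we determine how much a well-chosen division into partial graphs can help. Section 6 is a case study of graphs with uniform strength, and Section 7 concludes.

## 2. Message Errors and Walk Sums for the Sum-Product Algorithm

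### 2.1 Message Updates and Their Linearization

Let $G=(V,E)$ be a finite simple graph, and let
$$p(x)\propto\prod_{st\in E}\psi_{st}(x_s,x_t)\prod_{s\in V}\psi_s(x_s)$$
have positive potentials on finite alphabets. A *partial graph* keeps a subset $F\subseteq E$ of the edges, with their potentials unchanged. Shi et al. also allow edges to be subdivided; we use only deletion.

We say that LBP *converges* if its synchronous iterates tend to one fixed point, uniformly in the initial messages. That fixed point is then Lyapunov stable, so its Jacobian has spectral radius at most one.

The *strength* of an edge is
$$w_{st}=\tanh\left(\frac14\max_{i,i',j,j'}\log\frac{\psi_{st}(i,j)\psi_{st}(i',j')}{\psi_{st}(i,j')\psi_{st}(i',j)}\right)<1 .$$
Edges of strength zero are discarded. For edge weights $y$, let $B(y)$ be the matrix on directed edges whose $(t\to s,\ u\to t)$ entry is $y_{ts}$ for $u\ne s$, with all other entries zero. Write $\rho(y)$ for its spectral radius, and $\rho_F(y)$ for the same quantity on the partial graph $F$.

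The model is *walk-summable* if $\rho(w)<1$. In that case LBP converges for all single-node potentials (Mooij and Kappen, 2007). Since $\rho_F(w)\le\rho(w)$, it converges on every partial graph.

A binary model can be written with $x_s=\pm1$, $\psi_{st}=e^{J_{st}x_sx_t}$ and $\psi_s=e^{\theta_sx_s}$. Put $a_{st}=\tanh J_{st}$, so that $w=|a|$. The half log-odds of the messages are updated by
$$\lambda_{t\to s}\leftarrow\operatorname{artanh}\big(a_{ts}\tanh(H_t-\lambda_{s\to t})\big),\qquad H_t=\theta_t+\sum_u\lambda_{u\to t}.\tag{1}$$
When the fields $\theta_s$ vanish, $\lambda=0$ is a fixed point with Jacobian $B(a)$. Convergence on all partial graphs therefore implies
$$\rho_F(a)\le1\qquad\text{for every }F\subseteq E.\tag{H}$$

### 2.2 Approaches to a Necessary Condition

*Switching* a node changes the signs of all its edges. It preserves the weights of closed walks and every $\rho_F(a)$. A subgraph is *balanced* if switching can make all its edges positive (Harary, 1953). On a balanced subgraph $\rho_F(a)=\rho_F(w)$, and the same holds if switching can make all edges negative.

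It is natural to look for an unstable subgraph of one of these two kinds, but there may be none. Join $N$ four-cycles at a common node, give all edges strength $w$, and make one edge of each cycle negative. Then $\rho(w)=w(2N-1)^{1/4}$ is unbounded, while every subgraph of either kind is a forest. In fact all unstable eigenvalues of all partial graphs are non-real. A general argument must therefore construct an oscillation.

The paper makes three contributions.

1. We prove that (H) bounds $\rho(w)$ by an absolute constant (Theorem 4). The proof extracts a tree-like subgraph, prunes it, and locates an unstable eigenvalue by Rouché's theorem.
2. We characterize walk-summability up to scale by a sum on SAW trees (Theorem 3), and we prove an optimal partition theorem (Theorem 8). Both hold for all finite alphabets.
3. We show that the constant is at least 2, and that no constant exists if convergence is assumed only on the full graph (Section 6).

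### 2.3 Bounds on Walk Sums

All walks in this paper are non-backtracking. The weight of a walk is the product of its edge weights. A *return* at $v$ is a walk of positive length from $v$ to $v$; its first and last edges may coincide. Every return has length at least three. A *first return* does not visit $v$ between its endpoints.

**Lemma 1 (Bound on Returns).** *If $0\le y\le1$ and $\rho(y)\le1$, then the returns of length $m$ at any node have total weight at most $3m$.*

**Proof.** Consider a family of returns at $v$, all of one length, in which no last edge is also a first edge. Its members can be concatenated freely. Since $\rho(y)\le1$, its total weight is at most one.

Split the edges at $v$ at random into two classes, and apply this to the returns that leave through the first class and arrive through the second. It follows that the returns of length $m$ with distinct first and last edges weigh at most 4.

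Let $d_e$ be the weight of those that both leave and arrive through $e$. Split the edges at $v$ into two classes whose sums of $d_e$ differ by at most $\max_e d_e$. Concatenating one return from each class shows that the product of the two sums is at most one. Hence $\sum_e d_e\le2+\max_e d_e$.

Let $r_m$ be the largest total weight of returns of length $m$ at a node. Removing the first and last steps gives $d_e\le r_{m-2}$. Thus $r_m\le6+r_{m-2}$ for $m\ge3$, and $r_1=r_2=0$. ∎

Let $K(u,v)$ be the total weight of walks from $u$ to $v$, including the empty walk. Let $A(y)$ be the weighted adjacency matrix, and let $D(y)$ be diagonal with entries $\sum_s y_{st}^2$. The next lemma is a standard consequence of the weighted Ihara–Bass identity (see Watanabe and Fukumizu, 2009).

**Lemma 2.** *Let $0\le y<1$.*

*(i) If $\rho(y)<1$, then $K$ is positive definite.*

*(ii) If $\rho(y)\le1$, then $A(y)-D(y)\preceq I$.*

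**Proof.** (i) Fix $u$. Put $S(t)=K(u,t)$, and let $\phi_{s\to t}$ be the part of this sum with last step $s\to t$. Then
$$\phi_{s\to t}=y_{st}\big(S(s)-\phi_{t\to s}\big).\tag{2}$$
Solving the two equations on each edge gives
$$S(t)-\sum_s\frac{y_{st}S(s)-y_{st}^2S(t)}{1-y_{st}^2}=\mathbf 1[t=u].$$
So the symmetric matrix $K$ is invertible. The same holds for the weights $ry$ with $0\le r\le1$, and $K=I$ at $r=0$. The claim follows by continuity.

(ii) By continuity we may assume $\rho(y)<1$. Sum $S$ and $\phi$ over $u$. Equation (2) gives $\phi_{s\to t}\ge y_{st}S(s)-y_{st}^2S(t)$, so $(A-D)S\le S$ with $S>0$. The matrix $A-D$ is symmetric with nonnegative off-diagonal entries, so its largest eigenvalue is at most one. ∎

## 3. Convergence Condition Based on SAW Trees

A *lollipop* at $v$ is a return that follows a path, goes once around a simple cycle, and retraces the path. The path, called the *stem*, may be empty, and it meets the cycle only at its endpoint. Lollipops correspond to the cycle-closing leaves of the SAW tree (Weitz, 2006; Ihler, 2007). Let $L_v(y)$ be their total weight.

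The SAW-tree condition of Shi et al. counts each edge on the way to a leaf once. In $L_v$ the stem is counted twice, and the resulting condition is also necessary up to scale.

**Theorem 3 (SAW-Tree Condition).** *Let $0\le y\le1$. If $L_v(2y)\le1$ for every $v$, then $\rho(y)<1$. Conversely, if $\rho(y)\le1$, then $L_v(y/4)<1/4$ for every $v$.*

**Proof.** The converse follows from Lemma 1, since
$$\sum_{m\ge3}3m\,4^{-m}=\tfrac5{24}<\tfrac14.\tag{3}$$

For the first claim we use an induction in the manner of Dobrushin (1996). For $U\subseteq V$, let $R_v^U$ be the $y$-weight of all returns at $v$ within $U$, and define $L_v^U$ likewise. We show by induction on $|U|$ that $R_v^U\le L_v^U(2y)\le1$.

Take a walk in $U-v$ from $u$ to $u'\neq u$. Cut it at its last visit to $u$, then at its last visit to the next node, and so on. This leaves a simple path with a possibly empty return at each node. By induction, each node contributes a factor at most 2. So the first returns at $v$ with distinct first and last edges weigh at most $\sum_\gamma 2^{|\gamma|-1}y(\gamma)$, summed over the oriented simple cycles through $v$ in $U$.

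The other first returns weigh
$$\sum_u y_{vu}^2R_u^{U-v}\le\frac14\sum_u(2y_{vu})^2L_u^{U-v}(2y).$$
The total weight $T$ of first returns is therefore at most $\frac12L_v^U(2y)\le\frac12$. Hence $R_v^U\le T/(1-T)\le L_v^U(2y)$, which completes the induction.

Finally, $\sum_{m\ge1}\operatorname{tr}B(y)^m\le\sum_vR_v^V<\infty$, so $\rho(y)<1$. ∎

## 4. Convergence on All Partial Graphs

### 4.1 Necessity of Walk-Summability

**Theorem 4 (Necessary Convergence Condition).** *There is an absolute constant $C$ such that (H) implies $\rho(w)\le C$, for every graph and all weights $a_e\in(-1,1)$. Consequently, for a binary model, each of the following statements implies the next:*

1. *$\rho(w)<1$.*
2. *LBP converges on every partial graph, for all fields.*
3. *LBP converges on every partial graph, with zero fields.*
4. *$\rho(w)\le C$.*

Thus a model that converges on all its partial graphs becomes walk-summable once its strengths are divided by a universal number. The proof, given in Appendix A, reduces the sums $L_v$ to sums over subgraphs of the following form. From now on, $\omega=w/4$.

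**Definition (Decorated Tree).** A *decorated tree* of height $k\ge0$ is a subgraph that, after switching, consists of:

- a rooted tree with positive edges, all of whose leaves are at depth $k$ (for $k=0$, the root is the only leaf);
- for each leaf $b$, a graph $U_b$ with positive edges, these graphs being node-disjoint from one another and from the tree;
- edges of either sign from each leaf $b$ to $U_b$.

A *port* is a positive edge from a leaf $b$ to $U_b$. For a port $p$ at $b$, put
$$N_p(\zeta)=\sum_\gamma\omega(\gamma)\zeta^{|\gamma|},$$
summed over the first returns at $b$ that leave through $p$ and arrive through a negative edge. For a tree node $u$ at height $h(u)$ above the leaves, put
$$M_u(\zeta)=2\zeta^{2h(u)}\sum_{p\text{ below }u}\omega(u,p)^2N_p(\zeta).$$
Here $\omega(u,p)$ is the weight of the tree path from $u$ to the leaf of $p$. So $M_u$ counts the negative returns that descend to a leaf, make one excursion, and ascend.

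**Proposition 5 (Bound on Negative Returns).** *There is an absolute constant $z_0\in(0,1)$ such that, under (H), every decorated tree with root $v$ satisfies $M_v(z_0)\le1$.*

Theorem 4 also gives information about larger alphabets.

**Corollary 6 (Potts Models).** *Suppose that LBP converges on every partial graph of a pairwise model, for all positive single-node potentials. Then every restriction of the model to two labels per node has $\rho(w)\le C$. In particular, for Potts potentials $\psi_{st}=\exp(2J_{st}\mathbf 1[x_s=x_t])$ with arbitrary signs, the model itself has $\rho(w)\le C$, whatever the number of labels.*

Both statements are proved in Appendix A.

### 4.2 Explicit Constants

Our proof of Theorem 4 gives a value of $\log C$ near $10^6$, which we have not tried to reduce. In two settings, short arguments give small constants.

**Theorem 7 (Explicit Necessary Conditions).** *Consider a binary model, and let $\sigma^2=\max_t\sum_sw_{st}^2$.*

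*(i) Under (H), $\rho(w)\le2+\sigma^2$.*

*(ii) For $0\le r\le1$, obtain $a^{(r)}$ by multiplying the positive weights by $r$ and the negative weights by $1-r$. If $\rho(a^{(r)})\le1$ for every such $r$, then $\rho(w)\le4$.*

**Proof.** (i) Apply Lemma 2(ii) to the positive edges and to the negative edges, and add. This gives $A(w)\preceq(2+\sigma^2)I$. Powers of $A(w)$ count all walks, including those that backtrack, so $\rho(w)\le\lambda_{\max}(A(w))$.

(ii) We use the maximum principle for the spectral radius (Vesentini, 1968), in an elementary form. Put $r(\zeta)=(2+\zeta+\zeta^{-1})/4$, which lies in $[0,1]$ when $|\zeta|=1$. The matrix $P(\zeta)=\zeta B(a^{(r(\zeta))})$ is a polynomial in $\zeta$, and $P(0)=B(w)/4$. For every $m$ we have $|\operatorname{tr}P(\zeta)^m|\le2|E|$ on the unit circle, hence also at $\zeta=0$. Therefore $\rho(w)/4\le1$. ∎

Part (i) gives no uniform bound, because $\sigma^2$ can be arbitrarily large under (H), as a star shows.

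## 5. Sparsity and Walk-Summability

Theorem 4 concerns the worst partial graphs. We now turn to the best ones, for arbitrary finite alphabets.

**Theorem 8 (Partition into Partial Graphs).** *For every $k\ge1$, the edges can be partitioned into $F_1,\dots,F_k$ with $\rho_{F_i}(w)\le\rho(w)/k$ for all $i$. Hence every pairwise model splits into $\lfloor\rho(w)\rfloor+1$ partial graphs on which LBP converges. For each non-integer value of $\rho(w)$, this number is best possible.*

The proof uses the local search of Lovász (1966); compare the paving of nonnegative matrices by Berman et al. (1988). The additional point is that reversal symmetry lets both directions of an edge stay in one class at no cost.

**Proof.** Assume there are at least two edges, and write $\bar e$ for the reverse of a directed edge $e$. The matrix $B(w)$ is diagonally similar to the matrix with entry $\sqrt{w_ew_f}$ when $f$ can precede $e$. Add $\epsilon>0$ to every entry with $f\notin\{e,\bar e\}$. The resulting matrix $N$ is irreducible and satisfies $N(e,f)=N(\bar f,\bar e)$.

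Let $\varrho$ and $\phi>0$ be its Perron root and right Perron vector, and put
$$q(e,f)=\phi(\bar e)N(e,f)\phi(f),\qquad p_e=\phi(e)\phi(\bar e).$$
Then $q(e,f)=q(\bar f,\bar e)$, and both row $e$ and column $e$ of $q$ sum to $\varrho p_e$.

Color the undirected edges with $k$ colors so as to minimize the sum of $q$ over pairs of equal color. The pairs involving $e$ or $\bar e$ have total $4\varrho p_e$. At most $1/k$ of this comes from pairs of equal color, since otherwise recoloring the edge would lower the sum. By the symmetry of $q$,
$$\sum_{f\text{ colored as }e}\big(q(e,f)+q(f,e)\big)\le\frac{2\varrho p_e}{k}.$$

The matrix $Q(e,f)=q(e,f)/\sqrt{p_ep_f}$ is diagonally similar to $N$. Its block $Q_i$ for color $i$ satisfies $\frac12(Q_i+Q_i^T)\sqrt p\le(\varrho/k)\sqrt p$. The Perron root of $Q_i$ is at most the largest eigenvalue of its symmetric part, hence at most $\varrho/k$. Now let $\epsilon\to0$ along a sequence on which the coloring is constant.

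For optimality, take the zero-field ferromagnet on the complete graph of degree $d$, with strength $w=\rho/(d-1)$. Some class has average degree at least $d/k$. If LBP converges on it, Lemma 2(ii), tested on a constant vector, gives $k\ge(w-w^2)d$. The right side tends to $\rho$ as $d\to\infty$. ∎

## 6. Convergence for Binary Graphs of Uniform Strength

Let $n$ be a power of two and $\Sigma$ an $n\times n$ Hadamard matrix. Give the complete bipartite graph $K_{n,n}$ the weights $a_{st}=w\Sigma_{st}$, where $w\le1/4$. Then $\rho(w)=w(n-1)$ and $\sigma^2=nw^2$.

We first show that LBP converges on a partial graph $F$, for all fields, whenever its signed adjacency matrix $A_F(a)$ satisfies
$$\|A_F(a)\|_2+2nw^2+2w\sqrt n<1.\tag{4}$$

After one iteration, all messages lie in the invariant box $|\lambda_{t\to s}|\le\operatorname{artanh}w$. On this box, the derivative of (1) with respect to $H_t-\lambda_{s\to t}$ has modulus at most $w$, and it differs from $a_{ts}\operatorname{sech}^2H_t$ by at most $2w^2$. For a perturbation $\delta$, put $\Delta_t=\sum_u\delta_{u\to t}$. Its image under the Jacobian satisfies
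$$\|\delta'\|_2\le w\sqrt n\,\|\Delta\|_2+w\|\delta\|_2,$$
$$\|\Delta'\|_2\le\big(\|A_F(a)\|_2+2nw^2\big)\|\Delta\|_2+w\sqrt n\,\|\delta\|_2.$$
So (4) makes the update a contraction in the norm $\|\delta\|_2+\|\Delta\|_2$.

**Property 1.** *For $w=1/(4\sqrt n)$, LBP converges on the full graph for all fields, although $\rho(w)\sim\sqrt n/4$. For $n\ge128$ and zero fields, it fails to converge on some partial graph.*

**Proof.** On the full graph $\|A(a)\|_2=w\sqrt n$, so the left side of (4) is $7/8$. For $n\ge128$ we have $\rho(w)>2+1/16=2+\sigma^2$, so (H) fails by Theorem 7(i). ∎

**Property 2.** *Fix $0<\beta<2$ and let $w=\beta/n$. For large $n$, LBP converges on every partial graph for all fields, and $\rho(w)\to\beta$.*

**Proof.** For unit vectors $f$ and $g$,
$$\sum_{st\in F}\Sigma_{st}f_sg_t\le\frac12\sum_{s,t}\big(|f_sg_t|+\Sigma_{st}f_sg_t\big)\le\frac{n+\sqrt n}2.$$
The left side of (4) is therefore at most $\beta/2+o(1)$, uniformly in $F$. ∎

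Property 1 shows that a sparser graph can be less convergent. Property 2 shows that $C\ge2$. Since $\sigma^2\to0$ there, the number 2 in Theorem 7(i) is sharp.

## 7. Conclusion

For binary and Potts models, walk-summability is, up to an absolute constant, the condition for LBP to converge under all deletions of edges and all single-node potentials. For every finite alphabet, it is equivalent up to scale to a condition on SAW trees, and a partition into $k$ partial graphs can reduce its spectral radius by the full factor $k$.

Two questions remain open. We do not know the best value of $C$, and the gap between our bounds is very large. We also do not know whether Corollary 6 extends to the full strengths of arbitrary non-binary potentials, with a constant depending on the alphabet size.

## Appendix A. Detailed Proofs

Assume (H). Every balanced subgraph $F$ then has $\rho_F(w)\le1$. Give it the weights $z\omega$, where $0<z\le1$. Lemma 1, equation (3) and Lemma 2(i) yield two facts.

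**(B1)** In a balanced subgraph, the returns of length at least $m$ at any node weigh at most $z^m/4$.

**(B2)** In a balanced subgraph, $K$ is positive definite, and $K(u,v)\le\sqrt{K(u,u)K(v,v)}\le5/4$.

### Proof of Proposition 5

Set
$$\epsilon=10^{-3},\qquad\kappa=10^4,\qquad z_1=\epsilon\exp(-\epsilon^{-2}),\qquad z_0=z_1/100.$$

A decorated tree becomes balanced if we delete all its ports, or all its negative edges. A walk counted by $N_p$ consists of $p$ followed by a walk that uses no port. So (B2) gives $N_p(1)\le\frac14\cdot\frac54$. Consequently,
$$\text{each port contributes at most }z^{2h(u)+3}\text{ to }M_u(z)\qquad(0<z\le1).\tag{5}$$
Deleting ports does not change $N_p$ for the remaining ports. Delete those with $N_p=0$.

Suppose that $M_v(z_0)>1$. Every term of $M_v$ has degree at least $2k+3$, so $M_v(z_1)>10^6\kappa^k$. We construct a subgraph that violates (H).

**Step 1: concentrating the lengths.** This step follows the probabilistic approach to Wiman–Valiron theory of Rosenbloom (1962).

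Let $r$ range over $\mathcal I=[\log z_1,\log\epsilon]$, an interval of length $\epsilon^{-2}$. The terms of $N_p(e^r)$, normalized, define a probability distribution on lengths. Its mean is $\nu_p(r)=\frac{d}{dr}\log N_p(e^r)\ge3$, and its variance is $\nu_p'(r)$. Direct integration gives
$$\int_{\mathcal I}\frac{\nu_p'}{\nu_p^2}\,dr\le\frac13,\qquad\int_{\mathcal I}\frac{\nu_p(r)N_p(z_1)}{N_p(e^r)}\,dr\le1.$$

Call $p$ *good at $r$* if $\nu_p'\le\epsilon^2\nu_p^2$ and $N_p(e^r)\ge\nu_pN_p(z_1)$. By Markov's inequality, each port is good outside a set of measure $\epsilon^{-2}/3+1$, which is less than half of $\mathcal I$. So there is an $r$ at which the good ports contribute at least half of $M_v(z_1)$. Fix this $r$ and put $z=e^r$, so that $z_1\le z\le\epsilon$.

Sort the good ports into the classes $(1+\epsilon)^i\le\nu_p<(1+\epsilon)^{i+1}$, for $i\ge0$. Let $Q_i$ be the contribution of class $i$ to $M_v(z)$. A good port contributes at least $\nu_p$ times as much at $z$ as at $z_1$. Hence
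$$\sum_i(1+\epsilon)^{-i}Q_i\ge\tfrac12\,10^6\kappa^k.$$
Since $\sum_i(1+\epsilon)^{-i}=1001$, some class has $Q_i\ge3\kappa^k$.

Keep only the ports of that class, and put $\nu=(1+\epsilon)^i$. Now $M_v(z)\ge3\kappa^k$, and the random length $\ell$ of each remaining port satisfies
$$\mathbb E|\ell-\nu|\le\epsilon\nu_p+\epsilon\nu\le3\epsilon\nu.\tag{6}$$

**Step 2: pruning.** Among the tree nodes with $M_u(z)\ge3\kappa^{h(u)}$, choose $u$ of least height $h$, and keep only the part of the graph at or below $u$. A tree node $c$ at depth $j\ge1$ below $u$ has $M_c(z)<3\kappa^{h-j}$.

Choose an inclusion-maximal set of ports whose sums $M'$ satisfy
$$M'_c(z)\le3\kappa^{-j}+z^{2(h-j)+3}\tag{7}$$
at every tree node $c$ of every depth $j=0,\dots,h$. Call $c$ *full* if $M'_c(z)\ge3\kappa^{-j}$. By (5) and maximality, every omitted port lies below a full node.

We claim that $u$ is full. Suppose it is not. Each topmost full node $c$ then has $j\ge1$, so $M'_c(z)\ge\kappa^{-h}M_c(z)$. Every port not below such a node has been kept. Summing gives $M'_u(z)\ge\kappa^{-h}M_u(z)\ge3$, a contradiction.

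Delete the omitted ports and drop the primes. We now have (7) and
$$3\le M:=M_u(z)\le4.$$

**Step 3: bounding all other returns.** Use the weights $z\omega$. Let $T_c$ be the weight of all first returns at a tree node $c$ within the part below $c$. Let $Y_c$ be the weight of those that descend to a leaf $b$, make one excursion into $U_b$, and ascend.

The walks in $Y_c$ whose two edges between $b$ and $U_b$ have opposite signs weigh $M_c(z)$. The others lie in two balanced subgraphs, so (B1) gives
$$Y_c\le M_c(z)+\tfrac12z^{2h(c)+3}.$$
At depth $j\ge1$, it follows from (7) that
$$Y_c\le\eta_j:=3\kappa^{-j}+2z^{2(h-j)+3},\qquad\sum_{j=1}^h\eta_j<\epsilon.$$

At a leaf, $T_c=Y_c$. At any other node, summing over the children $c'$,
$$Y_c=\sum_{c'}(z\omega_{cc'})^2Y_{c'},\qquad T_c\le\sum_{c'}(z\omega_{cc'})^2\frac{T_{c'}}{1-T_{c'}}.$$
Induction from the leaves gives $T_c\le Y_c/(1-\sum_{i>j}\eta_i)$ at depth $j$, and in particular $T_c<1$ for $j\ge1$. At the root,
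$$T_u\le\frac{M+\epsilon}{1-\epsilon}\le M+6\epsilon.\tag{8}$$

**Step 4: finding the oscillation.** Now use the signed weights $\zeta a/4$, with complex $|\zeta|\le z$. Let $X(\zeta)$ be the matrix, indexed by the edges at $u$, that sums the first returns at $u$ according to their first and last edges. The walks counted by $M_u$ have negative sign, so (8) gives
$$|\mathbf 1^TX\mathbf 1+M_u(\zeta)|\le6\epsilon.$$

The moduli of all entries of $X$ sum to at most $T_u$. We claim that those in any one row sum to at most $\epsilon$. If $h\ge1$, then $X$ is diagonal, with entries of modulus at most $z^2$. If $h=0$, a first return consists of its first edge followed by a walk in one of two balanced subgraphs. In that case (B2) bounds the row sum by $\frac z4\cdot2\cdot\frac54\le\epsilon$.

Hence the function
$$g(\zeta)=\mathbf 1^T(I+X)^{-1}X\mathbf 1$$
is analytic in $|\zeta|<z$. Expanding the inverse gives
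$$|g(\zeta)+M_u(\zeta)|\le6\epsilon+\frac{\epsilon T_u}{1-\epsilon}\le11\epsilon.\tag{9}$$

Let $R(\zeta)$ be the power series that sums all returns at $u$ with these signed weights, and let $f$ be the vector that sorts them by first edge. A return is a first return, possibly followed by a return that does not start with the edge just used. Therefore
$$f=X\mathbf 1+X(\mathbf 1\mathbf 1^T-I)f.$$
This gives $R=g(1+R)$, that is, $(1-g)(1+R)=1$. By (H), applied to the pruned subgraph, $R$ is analytic in $|\zeta|<4$. So $1-g$ has no zero in $|\zeta|<z$.

We now exhibit a zero. Put $\mu=2h+\nu$, $\xi_0=-\log M+\mathrm i\pi$ and $\zeta=ze^{\xi/\mu}$. On the disc $|\xi-\xi_0|\le1$ we have $\operatorname{Re}\xi<0$ and $|\xi|<5$. The exponential is 1-Lipschitz on the left half-plane, so (6) gives
$$|M_u(\zeta)-Me^\xi|\le M|\xi|\cdot3\epsilon\le60\epsilon.$$
Since $Me^{\xi}=-e^{\xi-\xi_0}$, combining this with (9) yields
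$$\big|(1-g(\zeta))-(1-e^{\xi-\xi_0})\big|\le71\epsilon.$$
On the boundary of the disc, the exponential series gives $|1-e^{\xi-\xi_0}|\ge3-e>71\epsilon$. By Rouché's theorem, $1-g$ vanishes at a point with $|\zeta|<z$. This is the required contradiction. ∎

### Proof of Theorem 4

Put $z=z_0/10$ and $y=z\omega$. We show that $L:=\max_vL_v(y/4)\le1$. Theorem 3 then gives $\rho(y/8)<1$, that is, $\rho(w)<320/z_0$.

Fix $v$. For each node $s$ in its component, let $\tau(s)$ be the largest $y$-weight of a path from $v$ to $s$. Let $\mathcal T$ be a shortest-path tree from $v$ for the lengths $-\log y_e$, so that its paths attain $\tau$. Switch so that $\mathcal T$ is positive, and call the other edges of the component *chords*. Put
$$\Phi=\sum_{\text{chords }st}\tau(s)\,y_{st}\,\tau(t).$$
For a directed chord $e=(s\to t)$, put $\alpha_e=\tau(s)y_{st}$. Maximality gives $\alpha_e\le\tau(t)$, so
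$$\sum_e\alpha_e^2\le2\Phi.\tag{10}$$

**Step 1: bounding $\Phi$.** Each term of $\Phi$ is the weight of a return at $v$. The tree together with the positive chords is balanced, so by (B1) these chords contribute at most $z^3/4$.

Next consider the negative chords whose endpoints have their last common ancestor at depth $k$. We build a decorated tree whose leaves are the nodes $b$ of $\mathcal T$ at depth $k$. Give each subtree rooted at a child of $b$ an independent random sign. Let $U_b$ consist of these subtrees and the negative chords that join subtrees of opposite signs. Join $b$ to $U_b$ by its tree edges and by its negative chords to descendants. Switching all nodes in the subtrees of negative sign makes every edge of $U_b$ positive.

Each chord under consideration is kept with probability at least $1/2$. If it is kept, it closes a negative cycle through $b$ whose other nodes lie in $U_b$. The two edges of that cycle at $b$ have opposite signs, so the chord contributes twice its term of $\Phi$ to $M_v(z)$. For some choice of signs, the total contribution of these chords to $\Phi$ is therefore at most $M_v(z)$. By Proposition 5,
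$$M_v(z)\le(z/z_0)^{2k+3}=10^{-2k-3}.$$
Summing over $k$ gives $\Phi\le0.002$.

**Step 2: bounding the lollipops.** We divide the lollipops at $v$, weighted by $y/4$, into three kinds.

*(a) The stem contains a chord.* The lollipop follows a tree path to the first such chord $e$, crosses it, makes a lollipop at its head, and comes back. By (10), these weigh at most $2\Phi L$.

*(b) The stem lies in $\mathcal T$ and the cycle has exactly one chord.* The directed chord determines the lollipop. These weigh at most $2\Phi$.

*(c) The stem lies in $\mathcal T$ and the cycle has at least two chords.* Cut at the first and last chords. The lollipop consists of a tree path from $v$, a directed chord $e$, a possibly empty path $\gamma$, the reverse of a directed chord $e'$, and a tree path to $v$. The nodes of $\gamma$ lie on neither tree path.

Choose a random set $U$ containing each node with probability $1/2$, and independently switch each node with probability $1/2$. Say that the lollipop *survives* if the nodes of $\gamma$ are in $U$, its other nodes are outside $U$, and all its edges other than $e$ and $e'$ are now positive. These edges form a forest, so their signs are independent. A lollipop of length $m$ has at most $m$ nodes and $m$ edges, so it survives with probability at least $4^{-m}$. The $(y/4)$-weight of kind (c) is thus at most the expected $y$-weight of the survivors.

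Fix an outcome. Call a directed chord *active* if its head is in $U$ and the tree path to its tail is positive and avoids $U$. For $t\in U$, let $\alpha^+(t)$ and $\alpha^-(t)$ sum $\alpha_e$ over the positive and the negative active chords with head $t$. Let $K$ be the walk-sum matrix of the positive edges inside $U$. By (B2), the survivors weigh at most
$$(\alpha^++\alpha^-)^TK(\alpha^++\alpha^-)\le2(\alpha^+)^TK\alpha^++2(\alpha^-)^TK\alpha^-.$$

Expand each quadratic form on the right as a sum over triples $(e,\gamma,e')$. The triples with $\gamma$ empty and $e=e'$ contribute the terms $\alpha_e^2$. All other triples describe distinct returns at $v$. These returns use positive edges inside $U$, positive edges outside $U$, and edges of a single sign between the two sets. Such a subgraph is balanced. By (B1) and (10), the right side is at most $4\Phi+z^3$.

Adding the three kinds and maximizing over $v$ gives
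$$L\le0.004\,L+0.012+z^3.$$
Since $L$ is finite, $L<1$. This proves that (H) implies $\rho(w)\le C$, with $C=320/z_0$. The remaining implications were explained in Section 2.1. ∎

### Proof of Corollary 6

Fix a pair of labels at each node and a partial graph $F$. Let $a$ be the signed weights of the restricted binary model.

Choose positive distributions $b_s$ that tend to the uniform distributions on the pairs. By the theorem of Sinkhorn (1967), a positive matrix can be diagonally scaled to any positive marginals of equal total mass. So each edge of $F$ has a joint distribution
$$b_{st}(x_s,x_t)=\psi_{st}(x_s,x_t)\mu_{st}(x_s)\mu_{ts}(x_t)$$
with marginals $b_s$ and $b_t$. The messages $m_{t\to s}=b_s/\mu_{st}$ form a fixed point for the single-node potentials $\psi_s=b_s/\prod_tm_{t\to s}$.

The Jacobian at this fixed point acts on log-messages modulo constants. Its $(t\to s,\ u\to t)$ block, for $u\ne s$, is conditional expectation under $b_{st}(x_t\mid x_s)$. By hypothesis, its spectral radius is at most one.

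Pass to a subsequence along which these conditional distributions converge. On the chosen pairs, the limit of $b_{st}$ has uniform marginals and the cross ratio of $\psi_{st}$, so it equals $(1+a_{st}x_sx_t)/4$. Restriction of log-messages to the pairs is therefore a surjection that intertwines the limiting Jacobian with the matrix $B(a)$ on $F$. Hence $\rho_F(a)\le1$, and Theorem 4 applies.

For Potts potentials, restriction to the same two labels at every node leaves each strength $\tanh|J_{st}|$ unchanged. ∎
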